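\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\DLp}{\mathit{DL}_p}
\newcommand{\PDLP}{P_{\mathit{DLP}}}
\newcommand{\Pop}{P_{\Lambda,\Omega}}
\newcommand{\Prog}{\mathbf{Prog}}
\newcommand{\Conf}{\mathbf{Conf}}
\newcommand{\Form}{\mathbf{Form}}
\newcommand{\ter}{{\downarrow}}
\newcommand{\halts}{{\Downarrow}}
\newcommand{\step}{\longrightarrow}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rn}[1]{(\mathit{#1})}

\begin{document}

\title{Soundness of Parameterized Dynamic Logic by Counting Transitions --- A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Soundness of Parameterized Dynamic Logic by Counting Transitions}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the soundness theorem for cyclic proofs in Zhang's parameterized dynamic logic $\DLp$.
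The original argument descends on finite sets of counter-example paths under a multiset ordering.
Ours descends on a natural number and relies on no cited result.
A correction is unavoidable, because the theorem is false as printed: the box rule can overlook a transition, and the diamond rule can make ``progress'' around a cycle.
Assuming sound operational rules and Zhang's termination finiteness, we prove soundness when box rules overlook no transition and diamond steps count as progress only on transitions that lie on no cycle.
If the operational rules are also complete, then with such box rules the original progress condition is sound exactly when no state that can terminate lies on a cycle.
This includes deterministic programs.
Branching finiteness is never used, and termination finiteness is used only for diamonds.

\keywords{Dynamic Logic \and Cyclic Proof \and Soundness \and Infinite Descent}
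\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

Dynamic logic~\cite{HKT} describes a program $\alpha$ by formulas $[\alpha]\psi$ and $\dia{\alpha}\psi$, which say that all, or some, of its terminating executions end in a state satisfying $\psi$.
Zhang's parameterized dynamic logic $\DLp$~\cite{Z24} leaves the programming language open.
Its formulas carry a configuration as a label, and its rules execute a program symbolically, one transition at a time.
Loops then lead to infinite derivations, which are accepted if every infinite branch makes progress infinitely often.
The main theorem of that paper~\cite[Theorem~2]{Z24} asserts that the accepted derivations have valid conclusions.

The proof in~\cite{Z24} attaches to a false formula the set of all its repetition-free counter-example paths.
It lifts the suffix order on paths to finite sets of paths, checks that the result is a partial order, and obtains well-foundedness from the theorem of Dershowitz and Manna~\cite{DM}.
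It then compares these sets across each rule, having established the soundness of the individual rules separately.

We show that one natural number can replace the set of paths.
The simpler argument also shows that the statement needs two repairs, and we give counter-examples to the statement without them.

\subsection{Illustration of Main Idea}
\label{sec:idea}

Let the configurations be the natural numbers, and let $a$ be a program that may idle or count down:
\begin{equation}
\label{eq:count}
(a,n)\step(a,n),\qquad (a,n+1)\step(a,n),\qquad (a,0)\step(\ter,0).
\end{equation}
Here $\ter$ is the finished program. Write $\bot$ for a contradiction.

For $n>0$, the box rule reduces the false formula $n:[a]\bot$ to the two false formulas $n:[a]\bot$ and $(n-1):[a]\bot$.
No measure can decrease towards both.
A soundness proof, however, has to follow only one false premise, and it may choose which.
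We choose the one that begins a \emph{shortest} refuting execution.
The length of that execution is then a measure, however many other executions there are.

The false formula $n:\dia{a}\bot$ is different.
No single execution refutes it, and the diamond rule has one premise, so there is nothing to choose.
Here we count the transitions that \emph{cannot be undone}, and take the largest count over all terminating executions.
In~\eqref{eq:count} this gives $n+1$.
Counting down lowers this number and idling preserves it.
The definition in~\cite{Z24} accepts idling as progress too, and for this reason it admits a cyclic proof of $n:\dia{a}\bot$.

\subsection{Main Contributions}

We work in the setting of~\cite{Z24}, including two conventions on evaluations that are tacit there (Section~\ref{sec:semantics}).
We assume that the rules for deriving transitions and terminations are sound, and that each state has finitely many repetition-free terminating executions.
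Both assumptions come from~\cite{Z24}.

\begin{itemize}
\item We prove soundness by descent in $\mathbb{N}$, provided that every box rule covers all transitions and that a diamond step counts as progress only if its transition cannot be undone (Theorem~\ref{thm:main}). The further assumption of finite branching in~\cite{Z24} is not needed.
\item For such box rules, we recover the theorem with its original progress condition whenever no state that can terminate lies on a cycle. If the operational rules are complete, as~\cite{Z24} assumes, the original theorem fails in every other domain (Corollary~\ref{cor:exact}).
\end{itemize}

Sections~\ref{sec:logic} and~\ref{sec:system} recall the logic and its proof system and state the results.
Section~\ref{sec:cases} gives the counter-examples, and Section~\ref{sec:sound} contains the whole soundness proof.
Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier work and remaining questions.

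\section{Dynamic Logic $\DLp$}
\label{sec:logic}

This section fixes notation for the notions of~\cite[Section~2]{Z24}.

\subsection{Programs, Configurations and Behaviours}

We are given a set $\Prog$ of programs containing $\ter$, a set $\Conf$ of configurations, a non-empty set $\Form$ of formulas without labels or modalities, and a map $\mathfrak{I}:\Conf\times\Form\to\Form$.
A \emph{state} is a pair $(\alpha,\sigma)\in\Prog\times\Conf$.
The \emph{program behaviours} $\Lambda$ are a set of transitions $s\step t$ between states, none of which leaves a state $(\ter,\sigma)$.

A \emph{run} from $s$ (a ``terminal path'' in~\cite{Z24}) is a sequence
\[
s=s_0\step s_1\step\cdots\step s_n=(\ter,\delta)\qquad(n\ge 0)
\]
of transitions of $\Lambda$. Its \emph{length} is $n$ and its \emph{result} is $\delta$.
It is \emph{minimum} if it repeats no state.
A state is \emph{terminating} if it has at least one run.
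A \emph{cycle} is a non-empty sequence of consecutive transitions that returns to its first state.

Two restrictions are imposed in~\cite[Definition~1]{Z24}.
\emph{Branching finiteness} says that each state has finitely many successors.
\emph{Termination finiteness} says that each state has finitely many minimum runs.

\subsection{Syntax and Semantics of $\DLp$}
\label{sec:semantics}

With $F\in\Form$, unlabelled formulas $\psi$ and $\DLp$ formulas $\phi$ are given by
\[
\psi::=F\mid\neg\psi\mid\psi\wedge\psi\mid[\alpha]\psi,
\qquad
\phi::=F\mid\sigma:\psi\mid\neg\phi\mid\phi\wedge\phi .
\]
We write $\dia{\alpha}\psi$ for $\neg[\alpha]\neg\psi$, and $\bot$ for some $F\wedge\neg F$.
A \emph{box} is a formula $\sigma:[\alpha]\psi$.
A \emph{diamond} is a formula $\sigma:\neg[\alpha]\psi$, so that $\sigma:\dia{\alpha}\psi$ is one.

There is a non-empty set of \emph{evaluations}.
An evaluation $\rho$ sends each state to a state and each formula $\phi$ to a proposition $\rho(\phi)$, typically by giving values to free variables.
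We write $\rho\models\phi$ if this proposition is true.
Truth is given on $\Form$, the connectives are classical, and a label commutes with $\neg$ and $\wedge$.
The remaining clauses are
\[
\begin{array}{lcl}
\rho\models\sigma:F &\text{ iff }& \rho\models\mathfrak{I}(\sigma,F),\\
\rho\models\sigma:[\alpha]\psi &\text{ iff }& \text{no run from $\rho(\alpha,\sigma)$ refutes $\psi$},
\end{array}
\]
where a run with result $\delta$ \emph{refutes} $\psi$ (under $\rho$) if $\rho\not\models\delta:\psi$.
The set $\Form$ contains assertions $s\step t$ and $s\halts$ about states.
They hold under $\rho$ if $\rho(s)\step\rho(t)$ is in $\Lambda$, respectively if $\rho(s)$ is terminating.

Throughout we adopt two conventions.
\begin{description}
\item[(E1)] The program of $\rho(\alpha,\sigma)$ is $\ter$ exactly when $\alpha$ is $\ter$. If $\rho(\ter,\sigma)=(\ter,\delta)$, then $\rho\models\delta:\psi$ iff $\rho\models\sigma:\psi$.
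\item[(E2)] If $\tau$ is $\sigma:[\alpha]\psi$ or $\sigma:\neg[\alpha]\psi$, then the proposition $\rho(\tau)$ determines the state $\rho(\alpha,\sigma)$ and which runs from it refute $\psi$.
\end{description}
The first says that evaluation does not finish a program, and that evaluating a label twice changes nothing.
The second says that the clause for $[\alpha]$ can be read off the proposition whose truth it defines.
Both are used without comment in~\cite{Z24}, the first for the rules $([\alpha])$ and $([\ter])$ below and the second for $\rn{Sub}$.

\section{The Cyclic Proof System for $\DLp$}
\label{sec:system}

\subsection{The Proof System $\PDLP$}

A \emph{sequent} $\Gamma\Rightarrow\Delta$ consists of two finite multisets of formulas.
An evaluation \emph{falsifies} it if it makes all of $\Gamma$ true and all of $\Delta$ false.
A sequent that no evaluation falsifies is \emph{valid}.

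Transitions and terminations are derived in an auxiliary system $\Pop$, whose derivability we denote by $\vdash$.
This system is \emph{sound} if it derives only valid sequents.
It is \emph{complete} if it derives $\cdot\Rightarrow s\step t$ for each transition in $\Lambda$ and $\cdot\Rightarrow s\halts$ for each true proposition $s\halts$.

A \emph{substitution} $\eta$ acts on the programs, configurations and members of $\Form$ inside a formula and leaves the surrounding structure in place.
It is required that for every evaluation $\rho$ there be an evaluation $\rho'$ with
\begin{equation}
\label{eq:sub}
\rho'(\phi)=\rho(\eta(\phi))\quad\text{for all $\phi$.}
\end{equation}

Table~\ref{tab:rules} lists the rules of $\PDLP$~\cite[Table~3]{Z24}.
A \emph{target pair} consists of the formula on which a rule acts and a formula that replaces it in a premise.
The target pairs of $\rn{Sub}$ are all the pairs $(\eta(\phi),\phi)$.
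Cut and weakening have none.

\begin{table}[t]
\centering
\begin{tabular}{p{0.96\textwidth}}
\toprule
\emph{Execution rules}, for $\alpha\neq\ter$ and
$\Phi=\{(\alpha',\sigma')\mid{}\vdash\Gamma\Rightarrow(\alpha,\sigma)\step(\alpha',\sigma'),\Delta\}$:
\[
\frac{\{\Gamma\Rightarrow\sigma':[\alpha']\psi,\Delta\}_{(\alpha',\sigma')\in\Phi}}
     {\Gamma\Rightarrow\sigma:[\alpha]\psi,\Delta}\ ([\alpha])
\]
\[
\frac{\Gamma\Rightarrow\sigma':\dia{\alpha'}\psi,\Delta}
     {\Gamma\Rightarrow\sigma:\dia{\alpha}\psi,\Delta}\ (\dia{\alpha}),
\quad\text{where }(\alpha',\sigma')\in\Phi
\]
\\ \midrule
\emph{Substitution rule}, for a substitution $\eta$:
\[
\frac{\Gamma\Rightarrow\Delta}{\eta(\Gamma)\Rightarrow\eta(\Delta)}\ \rn{Sub}
\]
\\ \midrule
\emph{Label rules}. The premise results from rewriting one formula on either side:
\[
\begin{array}{ll@{\qquad}ll}
\rn{Int} & \sigma:F\leadsto\mathfrak{I}(\sigma,F) &
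(\sigma\neg) & \sigma:\neg\psi\leadsto\neg(\sigma:\psi)\\
([\ter]) & \sigma:[\ter]\psi\leadsto\sigma:\psi &
(\sigma\wedge) & \sigma:(\psi\wedge\psi')\leadsto(\sigma:\psi)\wedge(\sigma:\psi')
\end{array}
\]
\\ \midrule
\emph{Classical rules}. The identity axiom, cut, weakening, contraction $\rn{Con}$, the left and right rules for $\neg$ and $\wedge$, and, as axioms, all valid sequents over $\Form$.
\\ \bottomrule
\end{tabular}
\caption{Rules of $\PDLP$}
\label{tab:rules}
\end{table}

\subsection{Cyclic Preproofs and Their Soundness}

A \emph{preproof} is a possibly infinite tree of sequents in which each node follows from its children by a specified rule instance.
The preproofs of~\cite{Z24} are finite trees in which some leaves, the \emph{buds}, repeat an ancestor. They unfold to preproofs in our sense.
A \emph{derivation path} is an infinite branch from the root.

A \emph{trace} over a derivation path picks a right-side formula in each node from some point on.
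Two consecutive formulas must form a target pair or, at a rule other than $\rn{Sub}$, be identical.
Thus a trace passes through $\rn{Sub}$ from $\eta(\phi)$ to $\phi$, as it does in~\cite[Appendix~A]{Z24}.

\begin{definition}[Progress, after Zhang]
A step of a trace is \emph{progressive} if it is a target pair of $([\alpha])$, or a target pair of an instance of $(\dia{\alpha})$ with $\vdash\Gamma\Rightarrow(\alpha',\sigma')\halts,\Delta$.
We call these \emph{box steps} and \emph{diamond steps}.
A preproof is \emph{cyclic} if each derivation path has a trace with infinitely many progressive steps.
\end{definition}

Theorem~2 of~\cite{Z24} claims that cyclic preproofs have valid conclusions, given the two finiteness properties and a sound and complete $\Pop$.
The next two definitions supply what that claim lacks.

\begin{definition}[Exhaustive Preproofs]
A preproof is \emph{exhaustive} if, for each of its instances of $([\alpha])$ and each $\rho$ falsifying the context $\Gamma\Rightarrow\Delta$, every successor of $\rho(\alpha,\sigma)$ equals $\rho(\alpha',\sigma')$ for some $(\alpha',\sigma')\in\Phi$.
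\end{definition}

This is the intended meaning of the box rule.
In~\cite[Appendix~A]{Z24} it is treated as a consequence of the completeness of $\Pop$, but Section~\ref{sec:box} shows that it has to be required.

\begin{definition}[Strict Progress]
A transition of $\Lambda$ is \emph{one-way} if it lies on no cycle.
Every box step is \emph{strict}.
A diamond step is \emph{strict} if $\rho(\alpha,\sigma)\step\rho(\alpha',\sigma')$ is one-way for each $\rho$ falsifying the context $\Gamma\Rightarrow\Delta$.
A preproof is \emph{strictly cyclic} if each derivation path has a trace with infinitely many strict steps.
\end{definition}

\begin{theorem}[Soundness]
\label{thm:main}
Let $\Pop$ be sound and let $\Lambda$ satisfy termination finiteness.
Then every exhaustive, strictly cyclic preproof has a valid conclusion.
Termination finiteness may be omitted if each derivation path has a trace with infinitely many box steps.
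\end{theorem}

\begin{corollary}[The Original Progress Condition]
\label{cor:exact}
Let $\Pop$ be sound and complete, and let $\Lambda$ satisfy termination finiteness.
The following are equivalent:
\begin{enumerate}
\item[(i)] every exhaustive cyclic preproof has a valid conclusion;
\item[(ii)] no terminating state lies on a cycle.
\end{enumerate}
The implication from (ii) to (i) does not need completeness.
\end{corollary}

If $\Lambda$ is deterministic, each state has at most one run.
Then termination finiteness holds, and so does (ii), since a terminating state on a cycle has infinitely many runs.
Both results are proved in Section~\ref{sec:sound}.

\section{Case Studies}
\label{sec:cases}

We show that none of strictness, exhaustiveness and termination finiteness can be deleted from the first assertion of Theorem~\ref{thm:main}.
Each of the first two examples refutes~\cite[Theorem~2]{Z24} as printed.

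\subsection{Progress Around a Cycle}

\begin{proposition}
\label{prop:cycle}
If $\Pop$ is complete and a terminating state lies on a cycle, then some invalid sequent has a cyclic preproof that uses only $(\dia{\alpha})$.
\end{proposition}

\begin{proof}
Let $(\alpha_0,\sigma_0)\step\cdots\step(\alpha_k,\sigma_k)=(\alpha_0,\sigma_0)$ be the cycle.
All its states are terminating, and no $\alpha_i$ is $\ter$.
Let $\nu_i$ be the invalid sequent $\cdot\Rightarrow\sigma_i:\dia{\alpha_i}\bot$.
By completeness, $(\dia{\alpha})$ derives $\nu_i$ from $\nu_{i+1}$, and this step is progressive.
Since $\nu_k=\nu_0$, we may take $\nu_k$ as a bud. \qed
\end{proof}

The proposition applies to~\eqref{eq:count}, with the identity as the only evaluation and the true transitions and terminations as the axioms of $\Pop$.
There each state has at most two successors and exactly one minimum run, so all the hypotheses of~\cite{Z24} hold.
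The argument of~\cite{Z24} breaks in its Lemma~1, where a transition is put in front of a minimum run and the result is treated as minimum.
On a cycle it need not be.

\subsection{A Transition That Is Overlooked}
\label{sec:box}

Let the configurations be $0$, $1$ and a variable $v$, which evaluations send to $0$ or to $1$.
Let $(a,0)\step(\ter,0)$ be the only transition, and let $\Pop$ be sound and complete.
Since $(a,1)$ has no successor, no transition from $(a,v)$ is derivable in the empty context.
So $\Phi=\emptyset$, and $([\alpha])$ derives $\cdot\Rightarrow v:[a]\bot$ from no premises.
This sequent is false for $v=0$.

\subsection{Termination That Is Always Postponed}

Let the configurations be the terms built from $0$, a variable $v$ and a successor symbol $S$, and let evaluations replace $v$ by numerals.
For every numeral $n$ take the transitions $(a,n)\step(a,Sn)$ and $(a,n)\step(\ter,n)$.
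Let $\Pop$ have the valid transitions and terminations as axioms.
Then $(\dia{\alpha})$ derives $\cdot\Rightarrow v:\dia{a}\bot$ from $\cdot\Rightarrow Sv:\dia{a}\bot$, and $\rn{Sub}$ derives the latter from the former.
All transitions are one-way, so this preproof of an invalid sequent is strictly cyclic.
Termination finiteness is the only hypothesis that fails.

\section{Soundness of the Cyclic Proof System}
\label{sec:sound}

We first assign a natural number to each false box and diamond, and then follow a false branch of the preproof along which these numbers descend.

\subsection{Ranks}

Let $h(s)$ be the supremum of the numbers of one-way transitions on the runs from $s$, with $h(s)=0$ if there is no run.

\begin{lemma}
\label{lem:height}
Assume termination finiteness. Then $h(s)$ is finite for every $s$.
If $s\step t$ is in $\Lambda$, then $h(t)\le h(s)$.
The inequality is strict if this transition is one-way and $t$ is terminating.
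\end{lemma}

\begin{proof}
Cutting a cycle out of a run deletes no one-way transition, so only the finitely many minimum runs matter for $h(s)$.
For the inequalities, put $s\step t$ in front of each run from $t$. \qed
\end{proof}

\begin{definition}[Rank]
Let $\tau$ be a box or a diamond that is false under $\rho$. Its \emph{rank} under $\rho$ is
\begin{itemize}
\item the least length of a run from $\rho(\alpha,\sigma)$ that refutes $\psi$, if $\tau$ is $\sigma:[\alpha]\psi$;
\item the number $h(\rho(\alpha,\sigma))$, if $\tau$ is $\sigma:\neg[\alpha]\psi$.
\end{itemize}
\end{definition}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that some evaluation falsifies the root.

\medskip\noindent\textbf{Choosing the Path.}
Given a node falsified by $\rho$, we choose a premise and an evaluation that falsifies it.
The evaluation remains $\rho$ except in case~3.

\begin{enumerate}
\item \emph{Rule $([\alpha])$.}
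Take a shortest run $s_0\step\cdots\step s_n$ from $\rho(\alpha,\sigma)$ that refutes $\psi$.
By (E1), $n\ge1$.
By exhaustiveness, $s_1=\rho(\alpha',\sigma')$ for some $(\alpha',\sigma')\in\Phi$, and we choose that premise.
The run $s_1\step\cdots\step s_n$ refutes $\psi$.
So the premise is falsified, and the rank of the target drops.

\item \emph{Rule $(\dia{\alpha})$.}
Since $\Pop$ is sound and $\rho$ falsifies the context, $\rho(\alpha,\sigma)\step\rho(\alpha',\sigma')$ is in $\Lambda$.
A run witnessing the new diamond would extend to one witnessing the old diamond, so the premise is falsified.
By Lemma~\ref{lem:height}, the rank of the target does not rise.
At a strict step it drops, because the transition is one-way and, by soundness again, $\rho(\alpha',\sigma')$ is terminating.

\item \emph{Rule $\rn{Sub}$.}
Pass to the evaluation $\rho'$ of~\eqref{eq:sub}.
The two members of each target pair then yield the same proposition.
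So the premise is falsified, and ranks are preserved by (E2).

\item \emph{Any other rule.}
Under a fixed evaluation, the conclusion is true whenever all premises are.
This is clear for the classical rules.
A label rule rewrites a formula to one with the same truth value; for $([\ter])$ this follows from (E1), as the only run from $(\ter,\delta)$ has length $0$.
So there is a premise falsified by $\rho$, and we choose it.
\end{enumerate}

The choice is always possible, so we obtain a derivation path.
By hypothesis it has a trace with infinitely many strict steps.

\medskip\noindent\textbf{Following the Trace.}
The number of modalities never rises along a trace, and it drops when the trace is the target of $([\ter])$.
Hence that happens only finitely often.
The trace is never the target of $(\sigma\neg)$ at a diamond: the result $\neg(\sigma:[\alpha]\psi)$ keeps this shape as long as it stays on the right, and could not progress again.

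Start at a strict step after the last use of $([\ter])$ on the trace.
The formula there is a box or a diamond.
The only rules that can still act on it are its execution rule, $\rn{Sub}$ and $\rn{Con}$, and these keep a box a box and a diamond a diamond.
So every later formula of the trace has a rank.
Cases 1--3 show that this rank does not rise at target pairs of the execution rules and of $\rn{Sub}$, and that it drops at each strict step.
At all other steps neither the formula nor the evaluation changes.
We have a non-increasing sequence of natural numbers that drops infinitely often, a contradiction.

If the trace has infinitely many box steps, then its tail consists of boxes.
In that case Lemma~\ref{lem:height}, the only use of termination finiteness, is not needed. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Assume (ii).
Under an evaluation that falsifies the context, a diamond step yields a transition into a terminating state, and by (ii) this transition is one-way.
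So every cyclic preproof is strictly cyclic, and Theorem~\ref{thm:main} gives (i).
If (ii) fails, then Proposition~\ref{prop:cycle} refutes (i), since a preproof without $([\alpha])$ is exhaustive. \qed

\section{Related Work}
\label{sec:related}

The logic, the rules, the notion of progress and termination finiteness are due to Zhang~\cite{Z24}.
The measure used there is close to that of Docherty and Rowe~\cite{DR} for propositional dynamic logic, who apply the multiset ordering to loop-free counter-examples and appeal to the finite model property.
Our proof needs no sets of paths and no ordering other than that of $\mathbb{N}$.
It also needs no separate theorem on the soundness of the rules, since the four cases that choose the path contain that verification.

In later work~\cite{Z26a}, Zhang rebuilds $\DLp$ over Kripke structures.
Soundness is again obtained under a restriction on how programs terminate, by descent in a well-founded set defined for the purpose.
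Our results and counter-examples concern the system of~\cite{Z24}, and we make no claim about the later one.
Acclavio, Montesi and Peressotti~\cite{AMP} also take an operational semantics as a parameter of a dynamic logic, and justify their non-wellfounded calculus through cut elimination.

The outline of our argument, a false branch along which a measure descends, is the standard one for cyclic proofs~\cite{BBC,BS}.
Brotherston, Gorogiannis and Petersen~\cite{BGP} give it in abstract form.
The rank of a box is also a familiar idea.
Choosing a successor of least measure goes back at least to the signatures of Streett and Emerson~\cite{SE}, and descent on the length of a counter-example execution is used for cyclic Hoare logic~\cite{BLDO}.
Natural-valued measures appear in recent soundness proofs for common knowledge~\cite{Zen}, linear temporal logic~\cite{LZ} and Zhang's process logic over regular programs~\cite{Z26b}.

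The length of a counter-example does not handle progress on a false diamond, which no single run refutes.
Our $h$ is a ranking function in the tradition of Floyd~\cite{Floyd}.
What we add is the observation that termination finiteness supplies such a function, the resulting proof for $\DLp$, and the counter-examples with the criterion of Corollary~\ref{cor:exact}.

\section{Some Discussions \& Future Work}
\label{sec:discussion}

We have not proved the statement printed in~\cite{Z24}, which is false.
Once the box rule has its intended meaning, our proof gives that statement in every domain of~\cite{Z24} in which it holds.
In the remaining domains it gives soundness for strict progress.

Exhaustiveness and strictness are semantic conditions, and an implementation would have to certify them.
For strictness there is nothing to check when programs are deterministic.
In general it suffices to exhibit a quantity that no transition increases and that the transition in question decreases, since such a transition lies on no cycle.
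It remains to build these certificates into $\Pop$.
Another question is how traces should pass through the lifted rules of~\cite[Section~3.4]{Z24}, which are not part of $\PDLP$ and are not treated here.

\end{document}
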